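# One Untrained Neuron with Random Node Initialization Is Universal on Graphs of All Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) become universal when their initial node features are random. In the theorem of Abboud, Ceylan, Grohe and Lukasiewicz, the network is built anew for each graph size, target function and accuracy, and it can be exponentially large. We show that one fixed message-passing neuron suffices for all targets and all sizes. With one Gaussian feature per node and almost any weights, every invariant function on finite graphs is exactly the expectation of a readout of this neuron's summed output. Only the last linear layer of the readout depends on the target. We extend universality in expectation to almost every tanh MPNN, and to uniform features. With a different, explicit feature distribution, one neuron is universal on all sizes in a single run. No fixed MPNN with a piecewise linear activation has this last property.

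## 1 Introduction

Graph neural networks (GNNs) learn functions on graphs by updating node states locally. Their most common form, the message passing neural network (MPNN), cannot separate graphs that the Weisfeiler–Leman test (1-WL) does not separate [Morris et al., 2019; Xu et al., 2019].

Random node initialization (RNI) removes this limit. Abboud et al. [2021] proved that every invariant function on graphs with at most $n$ nodes is approximated, with high probability, by some MPNN with RNI. Their network turns the random features into identifiers and evaluates a disjunction over all labelled graphs. Its message-passing layers therefore depend on $n$, on the target and on the confidence. For networks that must serve all sizes, the known positive result uses unboundedly many rounds [Rosenbluth and Grohe, 2025]. Under a size-independent Lipschitz bound, universality fails even for the expected output [Nerem et al., 2026].

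In this paper, we show that the message passing can be fixed before the size and the target are known. For example, for all but countably many $c$, every invariant function $f$ on finite graphs can be written as
$$f(G)=\mathbb E\,\rho\Big(\sum_{v}\tanh\Big(X_v+3\sum_{u\in N(v)}X_u+c\Big)\Big).$$
Here the $X_v$ are independent standard Gaussians, and $\rho$ is one continuous piecewise linear function of one variable. Our contributions are as follows:

- We prove that one neuron with Gaussian RNI represents every invariant or equivariant function exactly in expectation, on all sizes at once.
- We prove that tanh MPNNs of any depth and width are universal in expectation for almost all weights. With two layers and width three, this also holds for every feature density with bounded support.
- We give a feature distribution for which one run of one neuron returns the exact value $f(G)$ with any prescribed confidence, again on all sizes.
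- We show that Gaussian features need averaging, and that the single-run result fails for all piecewise linear activations.

All proofs are in the appendix.

## 2 Graph Neural Networks

Let $\mathcal G$ be the class of finite nonempty simple graphs, and $\mathcal G_n$ the class of those with at most $n$ nodes. Let $g_n$ be the number of isomorphism classes of order exactly $n$. A function $f(G)$ is *invariant* if it depends only on the isomorphism class of $G$. A function $f(G,v)$ is *equivariant* if it depends only on the isomorphism class of the rooted graph $(G,v)$.

### 2.1 Message Passing Neural Networks

An MPNN of depth $T$ and widths $d_0,\dots,d_T$ starts from features $h^{(0)}_v=X_v\in\mathbb R^{d_0}$ and computes
$$h^{(\ell)}_v=\sigma\Big(W_\ell h^{(\ell-1)}_v+W'_\ell\sum_{u\in N(v)}h^{(\ell-1)}_u+c_\ell\Big),\qquad R(G)=\sum_v h^{(T)}_v. \tag{1}$$
A *readout* maps $R(G)$ to the output. The case $T=d_0=d_1=1$ is the *one-neuron MPNN*:
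$$h_v=\sigma\Big(aX_v+b\sum_{u\in N(v)}X_u+c\Big),\qquad R(G)=\sum_v h_v. \tag{2}$$

We call a continuous $\sigma$ *saturating* if $\sigma<1$ everywhere and, for some $\lambda\ne0$ and $\kappa>0$,
$$e^{-\lambda x}(1-\sigma(x))\to\kappa\quad\text{as }\lambda x\to-\infty.$$
The logistic function, tanh and $-\mathrm{ELU}$ are saturating. A readout can absorb the sign, so ELU is covered as well.

A *ReLU readout* is a function
$$\rho(r)=\sum_j\alpha_j\max(r-t_j,0),\qquad 0<t_1<t_2<\cdots\to\infty.$$
If $\sigma<1$, then $R(G)<n$ on $\mathcal G_n$. On that class, $\rho$ is therefore a finite network with one hidden layer.

### 2.2 Random Node Initialization

Under RNI, all coordinates of all $X_v$ are drawn independently from one law. *Gaussian RNI* uses $\mathcal N(0,1)$. A random output $\mathcal X$ *$(\epsilon,\delta)$-approximates* $f$ on a class if $\Pr(|\mathcal X(G)-f(G)|\le\epsilon)\ge1-\delta$ for every $G$ in the class.

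The theorem of Abboud et al. [2021] states that, for all $n$, all invariant $f$ and all $\epsilon,\delta>0$, some MPNN with RNI $(\epsilon,\delta)$-approximates $f$ on $\mathcal G_n$. Their MPNNs may also use global readouts in intermediate layers.

## 3 Fixed MPNNs with Random Node Initialization

### 3.1 Universality on All Graph Sizes

Our main result fixes everything but the output weights in advance.

**Theorem 1 (One neuron).** *Consider (2) with Gaussian RNI and a saturating $\sigma$. Suppose that $b\neq0$ and that $2a/b$ is not an algebraic integer; for example, $a=1$, $b=3$. For all but countably many $c$, the following hold.*

*(i) There are thresholds $t_j$, consisting of exactly $g_n$ points of each interval $(n-1,n)$, such that every invariant $f:\mathcal G\to\mathbb R$ has unique coefficients $\alpha_j$ with*
$$f(G)=\mathbb E\sum_j\alpha_j\max(R(G)-t_j,0)\qquad\text{for all }G\in\mathcal G.$$

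*(ii) For every equivariant $f$, there is a continuous $\rho:\mathbb R^2\to\mathbb R$ with $f(G,v)=\mathbb E\,\rho(h_v,R(G))$ for all $G$ and $v$.*

The readout in (i) is bounded on $\mathcal G_n$. By Hoeffding's inequality, its average over enough independent runs $(\epsilon,\delta)$-approximates $f$ there. The runs can be carried out as parallel channels of one layer, so Theorem 1 implies the theorem of Abboud et al.

On $\mathcal G_n$, the readout uses $g_1+\dots+g_n$ units. This is the dimension of the space of targets, so it is optimal when only the output weights depend on $f$.

The same phenomenon holds for larger networks with generic weights.

**Theorem 2 (Almost every MPNN).** *Fix an architecture (1) with $\sigma=\tanh$. Assume either*

*(a) Gaussian RNI, with any depth and widths; or*

*(b) an RNI law with a density and bounded support, with $T\ge2$ and $d_2,\dots,d_T\ge3$.*

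*Then Lebesgue-almost every choice of weights and biases has the following property. For every invariant $f:\mathcal G\to\mathbb R$, there are polynomials $\rho_1,\rho_2,\dots$ with $f(G)=\mathbb E\,\rho_{|V(G)|}(R(G))$ for all $G\in\mathcal G$.*

Averaging can be avoided by changing the feature law. *Lacunary RNI* uses the law of $\sum_{j\ge1}B_j2^{-j^2}$, where the $B_j$ are independent fair bits. This law does not depend on the size, the target or the confidence.

**Theorem 3 (One run).** *Consider (2) with lacunary RNI, where $\sigma$ is tanh or the logistic function. Almost every $(a,b,c)\in(0,\infty)^3$ has the following property. For every invariant $f:\mathcal G\to\mathbb R$ and all $\delta_1,\delta_2,\ldots>0$, there is a ReLU readout $\rho$ with*
$$\Pr\big(\rho(R(G))=f(G)\big)\ge1-\delta_{|V(G)|}\qquad\text{for all }G\in\mathcal G.$$

The next statement gives three limits on these results.

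**Proposition 1.**

*(i) If $a=0$ or $a=b$, then under Gaussian RNI two non-isomorphic graphs have the same law of $R$ in (2).*

*(ii) In the setting of Theorem 1, let $G,H$ have equal order and $|f(G)-f(H)|>2\epsilon$. For every $d$ there is $\delta>0$ such that no measurable function of $d$ independent samples of $R$ $(\epsilon,\delta)$-approximates $f$ on $\{G,H\}$.*

*(iii) There is an invariant $f$ that no MPNN (1) whose activation has finitely many linear pieces $(\frac13,\frac12)$-approximates on $\mathcal G$. This holds for every RNI law and every readout, even if both depend on the order.*

### 3.2 Result Overview

The proof of Theorem 1 does not decode identifiers. Instead, it shows that the laws of $R(G)$ for non-isomorphic graphs are linearly independent.

Deep in its saturated range, the neuron behaves like an exponential. After rescaling, $R(G)$ then becomes a sum $\sum_v e^{Z_v}$, where $Z$ is a Gaussian vector whose covariance determines $G$. High moments of this sum are dominated by terms concentrated at one node. The corrections to these terms are moments of the same kind for the remaining nodes, now labelled by their covariance with the chosen node. Repeating this removes the nodes one at a time, and no linear relation survives.

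Analyticity in $c$ carries the independence to all but countably many biases. Graphs with fewer than $n$ nodes never reach the interval $(n-1,n)$, so one readout can be fitted to all sizes in turn.

For Theorem 2, two extra neurons let the readout reweight any feature density into an approximate Gaussian. Theorem 3 rests on a dimension count: lacunary features occupy so little of the line that non-isomorphic graphs have essentially disjoint ranges.

These are results on expressiveness. The readout has exponentially many units on $\mathcal G_n$, and infinitely many on $\mathcal G$. We do not bound its coefficients, the number of runs in Theorems 1 and 2, or the precision needed in Theorem 3.

## 4 Related Work

Sato et al. [2021] showed that random features help MPNNs to detect substructures. Universality at a fixed size is due to Abboud et al. [2021] and Puny et al. [2020]. Gonon et al. [2026] extend it to measurable targets on featured graphs, with approximation rates. In these results, the networks applied at the nodes are chosen according to the size and the target.

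Rosenbluth and Grohe [2025] obtain all computable functions on connected graphs of all sizes. They use a recurrent network tailored to the target, with a growing number of rounds. We use one round and allow arbitrary targets, at the price of an unbounded readout.

Kanatsoulis and Ribeiro [2024] count particular substructures through moments of GNN outputs on random inputs. Nerem et al. [2026] define size-uniform universality through the expected output, which is the notion in Theorems 1 and 2. They prove that it fails for uniformly Lipschitz MPNNs with uniform features on $[0,1]^d$. Theorem 2(b) covers these features, and shows that it holds with zero error once the final readout is unrestricted.

The closest results on width are those of Amir et al. [2023] and Bravo et al. [2024]. They show that analytic MPNNs of width one with generic weights match 1-WL. We borrow their use of analyticity. Theorem 3 combines it with a box-dimension argument in the style of Sauer et al. [1991]. By Proposition 1(ii), such injectivity arguments cannot give Theorem 1. Its key step, Lemma 1, is to our knowledge new. The proof draws on the removal of dominant terms in the theory of finite mixtures [Teicher, 1963], and on individualization and refinement [McKay, 1981].

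## 5 Summary and Outlook

We showed that the universality of MPNNs with RNI needs only one message-passing neuron, whose weights are chosen once for all targets and sizes. Two questions remain open. One is how many runs natural targets require. The other is whether a fixed ReLU MPNN with Gaussian RNI is universal in expectation, since Proposition 1(iii) excludes only a single run.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
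- C. Kanatsoulis, A. Ribeiro. Counting graph substructures with graph neural networks. *ICLR*, 2024.
- B. McKay. Practical graph isomorphism. *Congressus Numerantium* 30, 1981.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- O. Puny, H. Ben-Hamu, Y. Lipman. Global attention improves graph networks generalization. arXiv preprint, 2020.
- E. Rosenbluth, M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
- H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.
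- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Appendix

Families of graphs or rooted graphs are always indexed by isomorphism classes. We write $A$ for the adjacency matrix.

We use the following standard fact. Finite measures $\nu_1,\dots,\nu_r$ on an open set $U\subseteq\mathbb R^e$ are linearly independent if and only if
$$\det\Big(\int\varphi_j\,d\nu_i\Big)\ne0$$
for some continuous functions $\varphi_j$ with compact support in $U$. A nonzero determinant for any integrable test functions also implies linear independence.

### A.1 Sums of Correlated Lognormals

A *system of dimension $D$* is a triple $S=(V,C,\omega)$ such that:

- $V$ is a finite, possibly empty, set;
- $C$ is a real symmetric $V\times V$ matrix with $C_{uu}+C_{vv}>2C_{uv}$ for $u\ne v$;
- each *label* $\omega_v\in\mathbb R^D$ has first coordinate $1$.

Isomorphisms are bijections that preserve $C$ and $\omega$. Let $\mathbb N=\{0,1,\dots\}$. For $m\in\mathbb N^V$, write $|m|=\sum_v m_v$ and $m!=\prod_v m_v!$. Define
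$$F_S(y)=\sum_{m\in\mathbb N^V:\ \sum_v m_v\omega_v=y}\frac{e^{m^\top Cm/2}}{m!},\qquad y\in\mathbb R^D.$$
The sum is finite because $|m|=y_1$.

**Lemma 1.** *For pairwise non-isomorphic systems of the same dimension, the functions $F_S$ are linearly independent.*

*Proof.* Suppose that $\sum_i\alpha_iF_{S_i}=0$ is a finite nonempty relation with all $\alpha_i\neq0$. We use induction on the largest size $n$ of a system in it, for all dimensions at once. If $n=0$, there is only one system, and $F_S(0)=1$ gives a contradiction.

Let $n>0$. Choose a vertex $\omega^*$ of the convex hull of all labels that occur. Let $\gamma$ be the largest $C_{vv}$ among the elements labelled $\omega^*$, over all the systems. Call $v$ *leading* if $\omega_v=\omega^*$ and $C_{vv}=\gamma$.

For a leading element $v$ of $S=(V,C,\omega)$, define $S/v=(V\setminus\{v\},C',\omega')$ by
$$C'_{uu'}=C_{uu'}-C_{uv}-C_{u'v}+\gamma,\qquad\omega'_u=(\omega_u,\ \gamma-C_{uv}).$$
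This is a system of dimension $D+1$, since the quantities $C_{uu}+C_{u'u'}-2C_{uu'}$ are unchanged. We claim that
$$H:=\sum_i\alpha_i\sum_{v\text{ leading in }S_i}F_{S_i/v}=0. \tag{3}$$

The claim completes the induction. Given $\omega^*$ and $\gamma$, the system $S/v$ determines $S$: the last label coordinate gives $C_{uv}$, and then $C'$ gives $C_{uu'}$. So systems $S_i/v$ with different $i$ are non-isomorphic. After collecting isomorphic terms in (3), each coefficient is a positive multiple of some $\alpha_i$. This is a nontrivial relation among systems of size less than $n$.

To prove (3), fix $(y,t)\in\mathbb R^D\times\mathbb R$. We may assume that $r:=y_1\in\mathbb N$, since otherwise $H(y,t)=0$. Put $z=y-r\omega^*$. For a large integer $k$, evaluate the original relation at $k\omega^*+z$ and multiply by $k!\,e^{-\gamma k^2/2}$. Apart from the factors $\alpha_i$, the terms are
$$\frac{k!}{m!}\,e^{(m^\top Cm-\gamma k^2)/2},\qquad\text{where }|m|=k\text{ and }\sum_um_u(\omega_u-\omega^*)=z. \tag{4}$$

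Some linear functional is positive on all nonzero vectors $\omega_u-\omega^*$. Hence the mass of $m$ on labels other than $\omega^*$ is at most a constant $M$, independent of $k$. We split the terms using an integer $J>r$, chosen below.

*Terms with $m_v\le k-J$ for all leading $v$.* Distinct elements $u,u'$ of one system that are both labelled $\omega^*$ satisfy $C_{uu'}<(C_{uu}+C_{u'u'})/2\le\gamma$. So there is $\eta>0$ such that $C_{uu'}\le\gamma-\eta$ for all pairs labelled $\omega^*$, except the pairs $(v,v)$ with $v$ leading. The non-excepted ordered pairs have total weight
$$\sum m_um_{u'}\ge(k-M)^2-k(k-J)\ge(J-2M)k.$$
Pairs that involve another label have total weight at most $2Mk$. If $K$ bounds all $|C_{uu'}-\gamma|$, then
$$m^\top Cm-\gamma k^2=\sum_{u,u'}m_um_{u'}(C_{uu'}-\gamma)\le\big(2KM-\eta(J-2M)\big)k.$$
In each system, the coefficients $k!/m!$ sum to at most $n^k$. We can therefore fix $J$ so large that these terms total $O(e^{-(t+1)k})$.

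*The remaining terms.* For $k\ge2J$, exactly one leading $v$ has $m_v>k-J$. Let $j$ be the restriction of $m$ to $V\setminus\{v\}$, so that $|j|<J$. In terms of unit vectors, $m=ke_v+\sum_uj_u(e_u-e_v)$. Thus
$$m^\top Cm=\gamma k^2-2k\sum_uj_u(\gamma-C_{uv})+j^\top C'j.$$
Also $k!/m!=(k)_{|j|}/j!$, where $(k)_{r'}=k(k-1)\cdots(k-r'+1)$. The constraint in (4) becomes $\sum_uj_u\omega_u=z+|j|\omega^*$.

Group these terms by $r'=|j|$ and $t'=\sum_uj_u(\gamma-C_{uv})$. The relation becomes
$$\sum_{r'<J}\ \sum_{t'}H(z+r'\omega^*,t')\,(k)_{r'}\,e^{-t'k}=O(e^{-(t+1)k}).$$
The left side is a finite sum whose coefficients do not depend on $k$. If some coefficient is nonzero, the nonzero term with least $t'$, and then greatest $r'$, dominates as $k\to\infty$. This forces its $t'$ to exceed $t$. Hence the coefficient at $(r',t')=(r,t)$, which is $H(y,t)$, vanishes. ∎

Now let the $X_v$ be independent standard Gaussian vectors in $\mathbb R^{d_0}$. Call $w,w'\in\mathbb R^{d_0}$ *admissible* if $w'\ne0$ and $2\langle w,w'\rangle/\|w'\|^2\notin\mathbb Z$. Put
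$$Z_v=\langle w,X_v\rangle+\sum_{u\in N(v)}\langle w',X_u\rangle .$$

**Lemma 2.** *Let $w,w'$ be admissible and $\lambda\ne0$. The laws of $\Lambda(G)=\sum_ue^{\lambda Z_u}$, over all graphs, are linearly independent. So are the laws of $(e^{\lambda Z_v},\Lambda(G))$, over all rooted graphs.*

*Proof.* The covariance of $\lambda Z$ is
$$C=\lambda^2\big(\|w\|^2I+2\langle w,w'\rangle A+\|w'\|^2A^2\big).$$
Distinct nodes $u,v$ are adjacent exactly when $C_{uv}/(\lambda^2\|w'\|^2)\notin\mathbb Z$. So $C$ determines $G$.

The coefficient of $X_u$ in $Z_u-Z_v$ is $w$ or $w-w'$, and both are nonzero by admissibility. Hence $C_{uu}+C_{vv}-2C_{uv}>0$.

Give every node the label $1$. Since $\mathbb E\,e^{\lambda\langle m,Z\rangle}=e^{m^\top Cm/2}$, the resulting system $S$ satisfies $\mathbb E\,\Lambda(G)^k=k!\,F_S(k)$. A linear relation among the laws would give one among the functions $F_S$, contrary to Lemma 1.

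For rooted graphs, label the root $(1,1)$ and all other nodes $(1,0)$. For integers $0\le j\le k$,
$$\mathbb E\big[e^{j\lambda Z_v}(\Lambda(G)-e^{\lambda Z_v})^{k-j}\big]=j!\,(k-j)!\,F_S(k,j),$$
and $F_S$ vanishes at all other points. The same argument applies. ∎

### A.2 Proof of Theorem 1

Let $\sigma$ be saturating, $h_v=\sigma(Z_v+c)$ and $R=\sum_vh_v$. Call $c$ *good for $n$* if both of the following families are linearly independent:

- the laws of $R$, restricted to $(n-1,n)$, over the graphs of order $n$;
- the laws of $(h_v,R)$, restricted to $\mathbb R\times(n-1,n)$, over the rooted graphs of order $n$.

**Lemma 3.** *For admissible $w,w'$ and every $n$, some $c$ is good for $n$. Under the hypotheses of Theorem 1, all but countably many $c$ are good for $n$.*

*Proof.* Let $G_1,\dots,G_r$ be the graphs of order $n$, and let $\lambda,\kappa$ be as in the definition of saturation. By Lemma 2, there are continuous, compactly supported $\varphi_j$ with $\det(\mathbb E\,\varphi_j(\Lambda(G_i)))\neq0$.

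Write $R_c$ for $R$ at bias $c$. As $\lambda c\to-\infty$, we have, for every value of the features,
$$\frac{(1-h_v,\ n-R_c)}{\kappa e^{\lambda c}}\to(e^{\lambda Z_v},\Lambda).$$
Take $c_0$ with $\lambda c_0$ sufficiently negative, and put $\eta=\kappa e^{\lambda c_0}$. By bounded convergence, the function
$$\Delta(c)=\det\Big(\mathbb E\,\varphi_j\big((n-R_c(G_i))/\eta\big)\Big)$$
is nonzero at $c_0$. Since $\eta$ is small, the test functions vanish when $R_c\le n-1$. Also $R_c<n$ always. So the restricted laws are linearly independent whenever $\Delta(c)\ne0$. The rooted case is the same, with test functions on $\mathbb R^2$, and one $c_0$ serves both cases.

Under the hypotheses of Theorem 1, the pair $(a,b)$ is admissible. The eigenvalues of $A$ are algebraic integers and $-a/b$ is not, so $B=aI+bA$ is invertible. Put $y=B^{-1}\mathbf 1$. For bounded measurable $F$,
$$\mathbb E\,F(BX+c\mathbf 1)=\mathbb E\big[F(BX)\,e^{c\langle y,X\rangle-c^2\|y\|^2/2}\big],$$
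which is an entire function of $c$. So the rooted and unrooted determinants are entire and nonzero at $c_0$. They have only countably many zeros. ∎

*Proof of Theorem 1.* Fix $c$ that is good for every $n$.

(i) Consider the functions $t\mapsto\mathbb E\max(R(G)-t,0)$ on $(n-1,n)$, for the $g_n$ graphs of order $n$. Their right derivatives are $-\Pr(R(G)>t)$. A linear relation among them would thus give one among the restricted laws. So they are linearly independent, and there are $g_n$ points of $(n-1,n)$ at which their evaluation matrix is invertible.

Take these points, for all $n$, as the thresholds. Graphs of order less than $n$ have $R<n-1$, so the units with thresholds in $(n-1,n)$ vanish on them. The equations for the $\alpha_j$ are therefore block lower triangular, with finite invertible diagonal blocks. Solving for $n=1,2,\dots$ in turn gives the unique solution.

(ii) For each $n$, choose continuous functions with compact support in $\mathbb R\times(n-1,n)$ whose matrix of expectations on the rooted graphs of order $n$ is invertible. The system is again block triangular. Its solution is a locally finite linear combination of these functions, and hence is continuous. ∎

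**Remark 1.** For $\sigma=\exp$, no exceptional biases arise. By the proof of Lemma 2, whenever $2a/b\notin\mathbb Z$, every invariant function on $\mathcal G_n$ is a finite linear combination of moments of $R(G)$.

### A.3 Proof of Theorem 2

Fix $n$, and call a parameter vector *good* if the laws of $R(G)$ over the graphs of order $n$ are linearly independent. Since $R$ is bounded, the Weierstrass theorem shows that this holds exactly when
$$\det\big(\mathbb E\,p_j(R(G_i))\big)\ne0 \tag{5}$$
for some polynomials $p_j$. In that case, a linear combination of the $p_j$ is the required $\rho_n$. As there are countably many $n$, it suffices to show that almost every parameter vector is good.

*Step 1: a good shallow network in case (a).* Fix $W_1,W_1'$ whose first rows are admissible, which holds almost everywhere. By Lemma 3, for some bias, the sum of the first neuron of layer one has linearly independent laws.

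*Step 2: a good shallow network in case (b).* Use only the first random feature of each node. Let $p$ be its density, and let $x_0$ be a Lebesgue point of $p$ with $p(x_0)>0$. Put $B=I+3A$. By Lemma 3, choose $c$ such that the one-neuron sum $R^*$ with Gaussian RNI and parameters $(1,3,c)$ has linearly independent laws on graphs of order $n$.

Let layer one compute $Y_v=\tanh(X_v-x_0)$. For $s>0$, let layer two compute
$$\tanh(s(BY)_v+c),\qquad\tanh(Y_v+1),\qquad\tanh(Y_v-1),$$
with sums $R_1,R_2,R_3$. The function
$$\psi(y)=\tanh(y+1)-\tanh(y-1)=\frac{2\sinh2}{\cosh2y+\cosh2}$$
has its unique maximum at $0$, and $\psi''(0)<0$. Put
$$q(x)=\frac{\psi(0)-\psi(\tanh x)}{|\psi''(0)|}.$$
Then $q(x)=x^2/2+O(x^4)$. As the support of $p$ is bounded, there is $\beta>0$ with $q(x)\ge\beta x^2$ whenever $x_0+x$ lies in it. Moreover, $Q=\sum_vq(X_v-x_0)$ is an affine function of $R_2-R_3$.

Let $k_s(y)=e^{-s^2q(y/s)}p(x_0+y/s)$. By the Lebesgue point property, $k_s\to p(x_0)e^{-y^2/2}$ in $L^1$ on bounded intervals as $s\to\infty$. The same property and the integrability of $p$ give a constant $K$ with $\int_{-L}^Lp(x_0+y/s)\,dy\le KL$ for all $s,L>0$. Since $k_s(y)\le e^{-\beta y^2}p(x_0+y/s)$, the tails are uniformly small. So the convergence holds in $L^1(\mathbb R)$.

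For bounded continuous $\varphi$, the substitution $X_v=x_0+y_v/s$ now gives
$$s^n\,\mathbb E\big[e^{-s^2Q}\varphi(R_1)\big]=\int\varphi\Big(\sum_v\tanh\big(s(B\tanh(y/s))_v+c\big)\Big)\prod_vk_s(y_v)\,dy.$$
As $s\to\infty$, this tends to $(\sqrt{2\pi}\,p(x_0))^n\,\mathbb E\,\varphi(R^*)$. Apply this to test functions with a nonzero determinant for $R^*$. For large $s$, the laws of $(R_1,R_2,R_3)$ are then linearly independent.

*Step 3: more layers.* Let each further layer apply $x\mapsto\tanh(\eta x)$ to the one or three coordinates used above. After division by the appropriate power of $\eta$, their final sums converge uniformly to those of the shallow network as $\eta\to0$. So for small $\eta>0$, (5) holds with rescaled polynomials. Fix these polynomials.

*Step 4: analyticity.* In case (b), let all parameters vary. In case (a), keep $W_1,W_1'$ fixed and let the others vary.

The function tanh is holomorphic, bounded and Lipschitz on the strip $|\operatorname{Im}z|\le1$. Under a small complex perturbation of the varying parameters, all pre-activations stay in this strip, uniformly in the features. This follows by induction on the layers, because every perturbed weight multiplies a bounded input.

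Hence the determinant in (5) is real analytic in the varying parameters. It is nonzero at one point, so it is nonzero almost everywhere. This proves case (b). In case (a), the good set is open by (5), hence measurable, and Fubini's theorem over $W_1,W_1'$ completes the proof. ∎

### A.4 Proof of Theorem 3

Let $P\subset[0,1]$ be the support of the lacunary law. For every $j$, it is covered by $2^j$ intervals of length $2^{-j^2}$.

Call $x\in P^{V(G)}$ *free* if its subset sums are pairwise distinct. The law has no atoms, so the features are almost surely free. For free $x$, the multiset of pairs $(x_v,y_v)$, where $y_v=\sum_{u\in N(v)}x_u$, determines $G$ up to isomorphism.

Fix non-isomorphic graphs $G,G'$ of orders $n,n'$. With $\theta=(a,b,c)$, put
$$\Phi(\theta,x,x')=R_\theta(G,x)-R_\theta(G',x').$$
At $a=b=0$,
$$\partial_a^i\partial_b^j\Phi=\sigma^{(i+j)}(c)\Big(\sum_vx_v^iy_v^j-\sum_v(x'_v)^i(y'_v)^j\Big).$$
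Power sums determine a finite multiset in the plane, and $\sigma$ is not a polynomial. So for free $x,x'$, the analytic function $\Phi(\cdot,x,x')$ is not identically zero. At each of its zeros, some $\theta$-derivative $\Psi$ of $\Phi$, possibly $\Phi$ itself, therefore satisfies $\Psi=0$ and $\nabla_\theta\Psi\ne0$.

By the implicit function theorem, all these zeros $(\theta,x,x')$ lie on countably many graphs of Lipschitz functions on compact boxes. Each such function expresses one coordinate of $\theta$ through the other two and $(x,x')$. Fix the other two coordinates. The values taken for $(x,x')\in P^{n+n'}$ are then covered by $2^{j(n+n')}$ intervals of length $O(2^{-j^2})$, for every $j$. So they form a null set.

Apply Fubini's theorem and take a countable union. For almost every $\theta$, the sets $\{R_\theta(G,x):x\text{ free}\}$ are pairwise disjoint over all graphs. Fix such a $\theta\in(0,\infty)^3$.

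For each $G$, inner regularity gives a nonempty compact set of free vectors with probability at least $1-\delta_{|V(G)|}$. Let $K_G$ be its image under $R_\theta(G,\cdot)$. These compact sets are disjoint. They form a locally finite family, because $R_\theta(G,x)\ge\sigma(c)|V(G)|$ and $\sigma(c)>0$. Hence each $K_G$ has positive distance from the union of the others.

We can thus cover each $K_G$ by finitely many closed intervals, so that all the intervals are disjoint, locally finite and contained in $(\sigma(c)/2,\infty)$. Let $\rho=f(G)$ on the intervals of $G$, let $\rho=0$ up to $\sigma(c)/2$, and interpolate linearly. This is a ReLU readout with the required property. ∎

### A.5 Proof of Proposition 1

(i) The law of $R$ depends on $G$ only through the covariance $(aI+bA)^2$, up to permutation. The six-cycle and two disjoint triangles have the same $A^2$ up to permutation, which settles $a=0$. For $a=b$, take their complements. With $E$ the all-ones matrix, the covariance is then $b^2(E-A)^2=b^2(2E+A^2)$.

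(ii) The matrix $aI+bA$ is invertible for both graphs, so both pre-activation vectors have positive densities. The sum $R$ is the same function of either vector. Hence the laws of $d$ samples are mutually absolutely continuous, and their total variation distance $\tau$ is less than $1$. An $(\epsilon,\delta)$-approximation would give $1-2\delta\le\tau$, which fails for small $\delta$.

(iii) Let $f$ assign distinct integers to the isomorphism classes. Fix an MPNN, and consider graphs on $\{1,\dots,n\}$ with features $x$. Replace each activation by the affine piece in use. This writes each coordinate of $R(G,x)$ as an affine function of the $nd_0$ features.

By induction on the layers, each coefficient of this function is an integer combination of a fixed finite set of reals, with integers of size $O(n^{T+1})$. The fixed reals are products of weights, biases, slopes and intercepts. So only $2^{O(n\log n)}$ affine maps occur.

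Take one representative of each isomorphism class. For each $x$, the readout receives at most $2^{O(n\log n)}$ distinct inputs. It is therefore within $\frac13$ of $f$ on at most that many representatives. Averaging over $x$, some graph has success probability at most $2^{O(n\log n)}/g_n$. This tends to $0$, because $g_n\ge2^{\binom n2}/n!$. ∎
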